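# Sample-Size Barriers for Stepwise Generalization Bounds with Data-Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Negrea, Haghifam, Dziugaite, Khisti, and Roy (2019) bound the generalization error of stochastic gradient Langevin dynamics (SGLD) using a prior that forecasts the training trajectory from part of the data. We ask how small this bound can be made when the model, surrogate loss, schedule, batch size, and prior are all chosen freely, subject only to the run learning its target. For parities on $d$ bits and $n$ examples, we determine the answer up to logarithms. It is $d^{3/2}/n$ for the disintegrated bound, and $d/\sqrt n$ when the expectation stays under the square root. For selecting one of $d$ features, every such bound is vacuous with fewer than $cd^{1/3}$ examples. SGLD solves these two problems with $O(d)$ and $O(\log d)$ examples, respectively. The lower bounds assume nothing about gradient norms, smoothness, model size, or training time.

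## 1 Introduction

Information-theoretic bounds control generalization error by the information that a learned parameter carries about the data [1, 2]. For SGLD [3], the law of the final parameter is intractable, so Pensia, Jog, and Loh [4] pass to the whole trajectory and account for information one step at a time. Negrea et al. [5] refine this approach in two ways. They forecast each update from a random subset of the data, which replaces Lipschitz constants by the *incoherence* of the gradients. They also disintegrate the bound, moving expectations outside the square root. Related refinements appear in [6, 7, 8, 9].

The framework of [5] leaves much room for improvement. One can look for a better forecast. One can also redesign the model, the surrogate loss, or the schedule so that the trajectory becomes easier to forecast. An example on which one run has a loose bound says little about these options, because another run might solve the same problem with a small bound. We therefore fix the learning problem and minimize over all of these choices together.

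Existing limitation theorems bound from below the information in a learner's *output*. They cover thresholds [10, 11], gradient descent in stochastic convex optimization [12], and general accurate learners for convex problems [13, 14]. Such arguments cannot isolate the cost of passing to the trajectory. The problems we study are privately learnable at the optimal sample size [15], and we exhibit SGLD runs whose output classifiers have vanishing information-theoretic bounds.

The closest techniques come from lower bounds for restricted learners. Parities are hard for statistical queries [16], for learners that extract few bits from each example separately [17], and for streaming learners with subquadratic memory [18]. Gradient methods inherit the first of these obstructions when their gradient errors dominate the sampling error, but at fine precision they can simulate any learner [19, 20]. Cheu and Ullman [21] prove lower bounds for parities and selection in the pan-private and one-round shuffle models. These results do not cover our setting. Here the sample is reused adaptively, the noise may be arbitrarily small, and individual examples may be revealed completely. The only constraint is an average divergence from a prior that sees all the other examples.

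### 1.1 Contributions

- We prove that every SGLD run that learns parities leaks $\tilde\Omega(d)$ nats about each of $\tilde\Omega(d)$ examples, relative to every leave-one-out prior (Theorem 2.3).
- We deduce the optimal value of the stepwise bounds for parities, up to logarithms, and attain it at every batch size with the prior of [5] (Theorems 3.1 and 3.2). Thus better priors improve the optimum by at most logarithmic factors, whereas disintegration improves it polynomially.
- For feature selection, we prove an exponential gap between the sample size at which SGLD learns and the sample size at which a stepwise bound can certify it (Theorem 3.4).

The table gives the smallest $n$ at which some accurate SGLD learner has a bound below a small constant.

| Problem | Divergence of the output classifier | Stepwise, disintegrated | Stepwise, averaged |
|---|---|---|---|
| Parities | $O(d)$ | $\tilde\Theta(d^{3/2})$ | $\tilde\Theta(d^2)$ |
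| Feature selection | $O(\log d)$ | $\Omega(d^{1/3})$ and $\tilde O(d^{1/2})$ | $\tilde\Theta(d^{1/2})$ |

### 1.2 Preliminaries

Logarithms are natural, and $c,C$ denote positive absolute constants. Let $\mu$ be the uniform distribution on $\mathcal Z=\{0,1\}^d\times\{\pm1\}$, and write $\mu(f)$ for the mean of $f$. For $s\in\{0,1\}^d$, put
$$\chi_s(x,y)=y(-1)^{s\cdot x},\qquad \mathcal D_s=(1+\chi_s)\mu .$$
The functions $\chi_s$ are orthonormal and have mean zero under $\mu$. In the **parity problem**, the target $s$ is uniform on $\{0,1\}^d$. In **feature selection**, it is uniform on the $d$ unit vectors. The sample is $S=(Z_1,\dots,Z_n)\sim\mathcal D_s^n$, with $n\ge2$, and $S^{-i}$ omits $Z_i$. Risk is measured by the 0–1 loss.

**Definition 1.1 (SGLD learner).** An SGLD learner iterates, for $t=1,\dots,T$,
$$W_t=W_{t-1}-\frac{\eta_t}{b_t}\sum_{i\in K_t}\nabla\tilde\ell(Z_i,W_{t-1})+\sqrt{2\eta_t/\beta_t}\;\varepsilon_t .$$
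Here $\tilde\ell:\mathcal Z\times\mathbb R^p\to\mathbb R$ is any differentiable surrogate loss, the $K_t$ are independent uniform subsets of $[n]$ of sizes $b_t$, and the $\varepsilon_t$ are independent standard Gaussian vectors. The variable $U$ collects $W_0$, the minibatches, and any further seed. It is independent of $(s,S)$ and of the noise. The output classifier $h$ is any measurable function of $(U,W_{0:T})$. All design choices may depend on $n$ and $d$, but not on $s$. The learner is **accurate** if $\mathbb E R_{\mathcal D_s}(h)\le1/4$.

Let $\mathcal L=\{s':1-2R_{\mathcal D_{s'}}(h)\ge1/4\}$. Parseval's identity and Markov's inequality show that an accurate learner satisfies
$$|\mathcal L|\le16,\qquad \mathbb P(s\in\mathcal L)\ge1/3. \tag{1}$$

**Definition 1.2 (Stepwise bounds).** Let $Q$ be the law of $W_{0:T}$ given $(S,U)$. A **leave-one-out prior** is a family $P_1,\dots,P_n$ of laws on trajectories, where $P_i$ is a measurable function of $(s,S^{-i},U)$. Put $\kappa_i=\mathrm{KL}(Q\,\|\,P_i)$. With $I$ independent and uniform on $[n]$, define
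$$\mathsf B_{\rm dis}=\mathbb E\sqrt{\kappa_I/2}\ \le\ \mathsf B_{\rm avg}=\sqrt{\mathbb E\kappa_I/2}.$$

The expected generalization error is at most $\mathsf B_{\rm dis}$ [5, Thm. 2.5 and Prop. 2.6]. We allow the prior to know the target, which only strengthens our lower bounds. The particular prior of [5], which we call the **incoherence prior**, gives
$$\kappa_i=\sum_{t=1}^T\frac{\beta_t\eta_t}{4}\,\mathbb E\big[\|\xi_{t,i}\|^2\mid S,U\big], \tag{2}$$
where
$$\xi_{t,i}=\frac{\mathbf 1\{i\in K_t\}}{b_t}\Big(\nabla\tilde\ell(Z_i,W_{t-1})-\frac1{n-1}\sum_{j\ne i}\nabla\tilde\ell(Z_j,W_{t-1})\Big).$$

## 2 Methods

We first show that learning parities forces a geometric property of the gradients. We then show that no prior can hide this property. Feature selection needs a separate argument.

Fix $U$ and divide each update by its noise level. The trajectory is then in bijection with the process given by $Y_0=0$ and
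$$Y_t-Y_{t-1}=\sum_{i=1}^n g^i_t(Z_i)+\varepsilon_t,\qquad g^i_t(z)=-\mathbf 1\{i\in K_t\}\frac{\sqrt{\beta_t\eta_t/2}}{b_t}\nabla\tilde\ell(z,W_{t-1}). \tag{3}$$
Our lower bounds use only that each function $g_t^i$ is determined by $U$ and $Y_0,\dots,Y_{t-1}$. Along a given trajectory, define the squared distance
$$\rho^i(z,z')=\sum_{t=1}^T\|g^i_t(z)-g^i_t(z')\|^2 .$$
Throughout, $\Lambda$ is an integer satisfying
$$32\log(3n)\le\Lambda\le c_0\,d/\log(nd), \tag{4}$$
where $c_0$ is a sufficiently small absolute constant.

### 2.1 Covering the Examples by Anchors

Fix points $c_1,\dots,c_M\in\mathcal Z$, called anchors. Example $i$ is **uncovered** if $\rho^i(Z_i,c_j)>\Lambda$ for every $j$. Let $H$ be the set of uncovered examples.

**Theorem 2.1 (Anchor Bound).** *Assume (4) and $M\le e^\Lambda$. In the parity problem, for every SGLD learner and all anchors,*
$$\mathbb E\big[\mathbf 1\{s\in\mathcal L\}\,2^{-|H|}\big]\le e^{-\Lambda}.$$

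Each uncovered example can supply one linear equation for $s$, which accounts for the factor $2^{-|H|}$. The theorem says that the covered examples together supply very little, however often they are reused.

The proof, in Appendix A, replaces the labels by random signs one example at a time, as in the hybrid argument of [21]. The difficulty is that reuse makes the examples dependent given the trajectory. The likelihood of one example involves the hidden gradients of all the others, and these depend on $s$. We show that the hidden contribution lies in a Hilbert ball of radius $O(nd)$ around a point determined by the trajectory. We then control the whole ball, at all times, by a polynomial expansion.

### 2.2 From Uncovered Examples to Arbitrary Priors

Call $z$ **isolated** in position $i$ if $\mu\{z':\rho^i(z,z')\le\Lambda\}\le e^{-\Lambda/2}$. Let $\iota_i$ be the logarithm of the ratio of the densities of $Q$ and $P_i$ at the realized trajectory. If $P_i$ has a singular part, we use the density of its absolutely continuous part.

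**Lemma 2.2 (Isolated Examples Cannot Be Forecast).** *For every leave-one-out prior and every $i$,*
$$\mathbb P(Z_i\text{ is isolated in position }i,\ \iota_i\le\Lambda/16)\le3e^{-\Lambda/32}.$$

This lemma is also proved in Appendix A.

**Theorem 2.3 (Leakage from Many Examples).** *Assume (4). For every accurate SGLD learner for parities and every leave-one-out prior,*
$$\sum_{i=1}^n\mathbb P(\iota_i>\Lambda/16)\ge\Lambda/5 .$$

*Proof.* Note that $\Lambda\ge40$. Draw $M=\lfloor e^\Lambda\rfloor$ anchors from $\mu$, independently of each other and of everything else. Theorem 2.1 gives $\mathbb P(s\in\mathcal L,|H|\le\Lambda)\le(2/e)^\Lambda$. Together with (1), this yields $\mathbb E|H|\ge\Lambda/4$.

Given the sample and trajectory, an example that is not isolated is uncovered with probability at most $(1-e^{-\Lambda/2})^M\le1/n$. The expected number of isolated examples is therefore at least $\Lambda/4-1$. By Lemma 2.2 and (4), the expected number of these with $\iota_i\le\Lambda/16$ is at most $1$. Finally, $\Lambda/4-2\ge\Lambda/5$. ∎

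### 2.3 Dividing the Noise among the Examples

Feature selection has too few targets for the polynomial expansion to be useful. Instead, we give each example its own share of the Gaussian noise, as in distributed noise generation [22]. This makes the examples conditionally independent, so that direct-sum arguments of the kind used in [23, 24] apply. We show that the division costs a factor of at most $n$ for every prior, separately for each sample.

**Proposition 2.4 (Truncated Divergence Bound).** *Let $d\ge193$. For every accurate SGLD learner for feature selection and every leave-one-out prior,*
$$\mathbb E\min\{d,\,n\kappa_I\}\ge\frac{d-1}{1152\,n}-1 .$$

See Appendix A for the proof.

## 3 Optimal Stepwise Bounds for Specific Problems

### 3.1 Parities

**Theorem 3.1 (Lower Bounds for Parities).** *Let $d$ be sufficiently large and $2\le n\le e^{c\sqrt d}$. For every accurate SGLD learner for parities and every leave-one-out prior,*
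$$\mathsf B_{\rm dis}\ge\frac{c\,d^{3/2}}{n\log^{3/2}(nd)},\qquad \mathsf B_{\rm avg}\ge\frac{c\,d}{\sqrt n\,\log(nd)} .$$

*Proof.* If $c$ is small enough, then $\Lambda=\lfloor c_0d/\log(nd)\rfloor$ satisfies (4). Let $\theta_i=Q(\iota_i>\Lambda/16)$. We have $\mathbb E_Qe^{-\iota_i}\le1$, and $u-1+e^{-u}\ge0$ for all $u$. Hence
$$\kappa_i\ge\mathbb E_Q[\iota_i-1+e^{-\iota_i}]\ge(\Lambda/16-1)\theta_i\ge\Lambda\theta_i/32 .$$
Theorem 2.3 gives $\mathbb E\sqrt{\theta_I}\ge\mathbb E\theta_I\ge\Lambda/(5n)$. Thus $\mathsf B_{\rm dis}\ge\Lambda^{3/2}/(40n)$ and $\mathsf B_{\rm avg}\ge\Lambda/\sqrt{320n}$. ∎

**Theorem 3.2 (Attainment at Every Batch Size).** *Let $d$ be sufficiently large, $20d\le n\le2^{d/4}$, and $1\le b\le n$. There is an SGLD learner with a smooth surrogate, constant learning rate and temperature, batch size $b$, $T=10d$, and $p=O(d^2)$ that recovers $s$ with probability at least $1-e^{-cd}$. With the incoherence prior, it satisfies*
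$$\mathsf B_{\rm dis}\le Cd^{3/2}/n,\qquad \mathsf B_{\rm avg}\le Cd/\sqrt n .$$

Appendix B contains the construction.

**Remark 3.3 (Larger batches do not help).** Let $\hat\Sigma_t$ be the empirical covariance of the $n$ gradients at $W_{t-1}$. For constant batch size $b$, equation (2) gives
$$\mathbb E\kappa_I=\frac{n}{4(n-1)^2b}\sum_t\beta_t\eta_t\,\mathbb E\operatorname{tr}\hat\Sigma_t .$$
This suggests that full batches improve the rate from $n^{-1/2}$ to $n^{-1}$. However, Theorem 3.1 forces every accurate parity learner to have
$$\sum_t\beta_t\eta_t\,\mathbb E\operatorname{tr}\hat\Sigma_t\ge c\,b\,d^2/\log^2(nd).$$
The incoherence needed to learn grows linearly in $b$ and cancels the apparent gain.

### 3.2 Feature Selection

**Theorem 3.4 (An Exponential Gap).** *Let $d$ be sufficiently large and $2\le n\le cd$. For every accurate SGLD learner for feature selection and every leave-one-out prior,*
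$$\mathsf B_{\rm dis}\ge c\sqrt d/n^{3/2},\qquad \mathsf B_{\rm avg}\ge c\sqrt d/n .$$
*Conversely, for every $n\ge8\log d$, one Langevin step with a linear surrogate recovers $s$ with probability at least $1-1/d$. With the incoherence prior, it has $\mathsf B_{\rm avg}\le4\sqrt{d\log d}/n$.*

*Proof.* The lower bounds follow from Proposition 2.4, since $\min\{d,n\kappa\}$ is at most both $\sqrt{dn\kappa}$ and $n\kappa$.

For the converse, index the coordinates of $w\in\mathbb R^d$ by the unit vectors. Take $\tilde\ell(z,w)=-\sum_{s'}w_{s'}\chi_{s'}(z)$, $W_0=0$, $b=n$, $\eta=1$, and $\beta=32\log d$. Output the index of the largest coordinate of $W_1$. For $s'\ne s$, the difference $W_{1,s'}-W_{1,s}$ has mean $-1$ and subgaussian variance proxy $1/n+4/\beta\le1/(4\log d)$. It is nonnegative with probability at most $d^{-2}$, and a union bound gives the success probability. Finally, $\|\xi_{1,i}\|^2\le4d/n^2$, so $\kappa_i\le32d\log d/n^2$. ∎

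**Remark 3.5 (Where the loss occurs).** Both constructions output an estimate $\hat s$ from a set of $N$ targets. Let $\check s$ be a target consistent with $S^{-i}$, so that $\mathbb P(\check s\ne s)\le N2^{1-n}$. Apply [5, Thm. 2.5] to $\hat s$ itself, with prior $(1-1/d)\delta_{\check s}+(1/d)\,\mathrm{Unif}$. The expected divergence is at most
$$-\log(1-1/d)+\mathbb P(\hat s\ne\check s)\log(dN).$$
This tends to zero already at $n=20d$ and $n=\lceil8\log d\rceil$, respectively. The barriers therefore come from replacing the classifier by the trajectory.

**Remark 3.6 (Other subset sizes, and scope).** A prior that sees a uniformly random set of $m\le n-1$ examples is a randomized leave-one-out prior. Our bounds on $\mathsf B_{\rm dis}$ thus apply to the stepwise use of [5, Thm. 2.5] for every $m$. They apply to [5, Thm. 2.4] after division by $\sqrt{n-m}$. In particular, feature selection needs $\Omega(d^{1/4})$ examples for every $m$, including $m=0$.

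We do not cover priors that are given a pair of candidates containing the held-out example [6], or analyses that average over minibatches inside the divergence [7, 8]. We have not closed the logarithmic gaps, or the gap between $d^{1/3}$ and $d^{1/2}$ for $\mathsf B_{\rm dis}$ in feature selection.

## A Proofs of Results

We condition on $U$ throughout this appendix and average over it at the end of each proof.

### A.1 Interpolating the Trajectory

Let $Y$ be the coordinate process on $C([0,T];\mathbb R^p)$, with Wiener measure $\mathbb W$ and the usual filtration $(\mathcal F_t)$. Extend the functions in (3) by $g^i_t=g^i_{\lceil t\rceil}$. For $S\in\mathcal Z^n$, put
$$G_t(S)=\sum_ig^i_t(Z_i),\qquad L_t(S)=\exp\Big(\int_0^t\langle G_u(S),dY_u\rangle-\frac12\int_0^t\|G_u(S)\|^2du\Big).$$
On each unit interval the drift is fixed at the start of that interval, so $L(S)$ is a positive martingale. Under $\mathbb P_S=L_T(S)\mathbb W$, the process $B=Y-\int G(S)\,dt$ is Brownian, and the integer-time values of $Y$ follow (3). The measures $\mathbb P_S$ are all equivalent.

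Let $\bar L_t$ and $\bar{\mathbb P}$ be the averages of $L_t(S)$ and $\mathbb P_S$ over $S\sim\mu^n$. Then $d\bar L_t=\bar L_t\langle\bar G_t,dY_t\rangle$, where
$$\bar G_t=\frac{\sum_SL_t(S)G_t(S)}{\sum_SL_t(S)} .$$
By Girsanov's theorem, $\bar B=Y-\int\bar G\,dt$ is Brownian under $\bar{\mathbb P}$. Write $\mathcal H=L^2([0,T];\mathbb R^p)$ and $r=4nd$.

**Lemma A.1.** *For every $S$, $\ \mathbb P_S(\|G(S)-\bar G\|_{\mathcal H}>r)\le e^{-d^2}$.*

*Proof.* Let $v=G(S)-\bar G$. Since $L_T(S)\le|\mathcal Z|^n\bar L_T$,
$$\int_0^T\langle v,dB\rangle+\tfrac12\|v\|_{\mathcal H}^2\le n\log|\mathcal Z|.$$
The stochastic exponential $\exp(-\frac12\int\langle v,dB\rangle-\frac18\|v\|_{\mathcal H}^2)$ has mean at most one. Hence $\mathbb E_Se^{\|v\|_{\mathcal H}^2/8}\le|\mathcal Z|^{n/2}\le e^{nd}$. Markov's inequality gives the bound $e^{nd-2n^2d^2}\le e^{-d^2}$. ∎

### A.2 Counting Correlated Targets Uniformly in Time

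**Lemma A.2.** *For $t\in[0,T]$, let $\varphi_t$ map $\mathcal Z$ into the ball of radius $F$ about zero in a Hilbert space. Suppose that each path $t\mapsto\varphi_t(z)$ is a left-continuous step function with at most $N(z)$ jumps. For $0<\alpha\le F$,*
$$\#\Big\{s:\sup_t\|\mu(\chi_s\varphi_t)\|>\alpha\Big\}\le16\,(1+\mu(N))\,(F/\alpha)^3 .$$

*Proof.* Let $\vartheta(t)$ be the $\mu$-average number of jumps in $[0,t)$. Then $\mu(\|\varphi_t-\varphi_{t'}\|)\le2F|\vartheta(t)-\vartheta(t')|$. Group the times by the value of $\lfloor4F\vartheta(t)/\alpha\rfloor$, and choose one representative from each group. There are at most $1+4F\mu(N)/\alpha$ groups.

Every counted $s$ has $\|\mu(\chi_s\varphi_t)\|>\alpha/2$ at some representative $t$. By Bessel's inequality, each representative accounts for at most $4F^2/\alpha^2$ targets. ∎

### A.3 Proof of Theorem 2.1

Set
$$k=10\Lambda,\qquad \delta=2^{-k},\qquad F=(2r)^k,\qquad e_k(x)=\sum_{l=0}^kx^l/l! .$$
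Taking $c_0$ small ensures $k\le d$.

**Step 1: a stopping time.** For a position $i$ and an anchor $c_j$, define a ball and a cell by
$$O^{ij}_t=\Big\{z:\int_0^t\|g^i_u(z)-g^i_u(c_j)\|^2du\le\Lambda\Big\},\qquad C^{ij}_t=O^{ij}_t\setminus\bigcup_{l<j}O^{il}_t .$$
The balls shrink with time. For each $z$, the indicator of $z\in C_t^{ij}$ is left-continuous and has at most two jumps. Let $H_t=\{i:Z_i\notin\bigcup_jC_t^{ij}\}$, so that $H_t\subseteq H_T=H$.

Suppressing the indices $i,j$, put
$$\Delta_t(z)=\big(g^i_t(z)-g^i_t(c_j)\big)\mathbf 1\{z\in O_t\},$$
$$A_t(z)=\int_0^t\langle\Delta_u(z),d\bar B_u\rangle-\frac12\int_0^t\|\Delta_u(z)\|^2du .$$
Then $\|\Delta(z)\|^2_{\mathcal H}\le\Lambda$.

We round $A(z)$ to a step function. Let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time after $\sigma_l$ at which $A(z)$ has moved by $\delta$. Set $\tilde A_0(z)=0$ and $\tilde A_t(z)=A_{\sigma_l}(z)$ for $t\in(\sigma_l,\sigma_{l+1}]$. Thus $|\tilde A-A|\le\delta$. Define
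$$\Xi^{ij}_t(s)=\sup_{\|v\|_{\mathcal H}\le r}\Big|\mu\Big(\chi_s\,\mathbf 1_{C_t}\,e_k\Big(\tilde A_t-\int_0^t\langle\Delta_u,v_u\rangle du\Big)\Big)\Big|,$$
$$\tau_s=T\wedge\inf\big\{t:\max_{i,j}\Xi^{ij}_t(s)>\delta\big\}.$$

The process $\Xi^{ij}(s)$ is an adapted function of $Y$ alone. It is left-continuous, because the integrals against $v$ are equicontinuous in $t$. It starts at zero, because each initial cell is either $\mathcal Z$ or empty. Consequently $\tau_s$ is a stopping time, and
$$\Xi^{ij}_{\tau_s}(s)\le\delta\quad\text{for all }i,j. \tag{5}$$

**Step 2: few targets are stopped under random labels.** Fix $i,j$. Under $\bar{\mathbb P}$, the process $A(z)$ is a continuous martingale with quadratic variation at most $\Lambda$, minus half of that variation. The exponential maximal inequality gives
$$\bar{\mathbb P}\Big(\max_z\sup_t|A_t(z)|>r\Big)\le2^{d+2}e^{-(r-\Lambda/2)^2/(2\Lambda)}\le2^{-d}. \tag{6}$$
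Let $N(z)$ count the jumps of $\tilde A(z)$. Sum the squared increments of $A(z)$ between the times $\sigma_l\wedge T$, and separate the martingale and drift parts. This gives
$$\delta^2\,\bar{\mathbb E}N(z)\le2\Lambda+2(\Lambda/2)^2\le3\Lambda^2 . \tag{7}$$

For $x\in\mathbb R\oplus\mathcal H$, let $\Phi(x)=\bigoplus_{l=0}^kx^{\otimes l}/\sqrt{l!}$. Then $\langle\Phi(x),\Phi(x')\rangle=e_k(\langle x,x'\rangle)$. If $\|x\|^2\le2r^2$, then $\|\Phi(x)\|^2\le e(2r^2)^k\le F^2$.

Work on a path outside the event in (6), and set
$$\varphi_t(z)=\mathbf 1_{C_t}(z)\,\Phi\big(\tilde A_t(z),\Delta(z)\big).$$
This function has norm at most $F$ and at most $N(z)+2$ jumps. The quantity inside the absolute value defining $\Xi_t^{ij}(s)$ equals
$$\big\langle\mu(\chi_s\varphi_t),\ \Phi(1,-v\mathbf 1_{[0,t]})\big\rangle .$$
Therefore $\Xi^{ij}_t(s)\le F\|\mu(\chi_s\varphi_t)\|$.

Apply Lemma A.2 on each such path, with $\alpha=\delta/F$. On the exceptional event in (6), count all $2^d$ targets. Using (7) and summing over $i,j$, we obtain
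$$\sum_s\bar{\mathbb P}(\tau_s<T)\le nM\big(1+100\Lambda^2F^6\delta^{-5}\big)\le(nd)^{C\Lambda},$$
where $C$ does not depend on $c_0$.

Define $\mathcal E_s=\{\tau_s<T\}\cup\{s\in\mathcal L\}$, which belongs to $\mathcal F_{\tau_s}$. Since $|\mathcal L|\le16$, condition (4) with $c_0$ small gives
$$2^{-d}\sum_s\bar{\mathbb P}(\mathcal E_s)\le2^{-d}\big(16+(nd)^{C\Lambda}\big)\le\tfrac12e^{-\Lambda}. \tag{8}$$

**Step 3: a covered example has little effect before stopping.** Fix $s,i,j$ and $S^{-i}$, and write $\tau=\tau_s$. Let $S^z$ be the sample with $z$ in position $i$. We claim that
$$\mathbb E_{\mathbb W}\Big|\int\chi_s(z)\,\mathbf 1_{C_\tau^{ij}}(z)\,L_\tau(S^z)\,\mu(dz)\Big|\le8\delta e^{3\Lambda}. \tag{9}$$

Work under $\mathbb P_{S'}$, where $S'=S^{c_j}$, with its Brownian motion $B$. Let $v=G(S')-\bar G$ and
$$X_t(z)=\int_0^t\langle\Delta_u(z),dB_u\rangle-\frac12\int_0^t\|\Delta_u(z)\|^2du=A_t(z)-\int_0^t\langle\Delta_u(z),v_u\rangle du .$$
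For $z\in C_t^{ij}$, we have $L_t(S^z)/L_t(S')=e^{X_t(z)}$. The left side of (9) is therefore $\mathbb E_{S'}|\mu(\chi_s\mathbf 1_{C_\tau}e^{X_\tau})|$.

Since $\|\Delta(z)\|_{\mathcal H}^2\le\Lambda$, optional stopping of exponential martingales yields, for every $z$,
$$\mathbb E_{S'}e^{X_\tau}\le1,\qquad\mathbb E_{S'}e^{2X_\tau}\le e^\Lambda,\qquad\mathbb E_{S'}e^{-2X_\tau}\le e^{3\Lambda}.$$
Let $\tilde X=X+\tilde A-A$. The Taylor remainder satisfies $|e^x-e_k(x)|\le2^{-k}e^{2|x|}$, and $|\tilde X-X|\le\delta$. Hence
$$\mathbb E_{S'}\big|e^{X_\tau}-e_k(\tilde X_\tau)\big|\le2\delta\,\mathbb E_{S'}e^{X_\tau}+2\delta\,\mathbb E_{S'}e^{2|X_\tau|}\le2\delta+4\delta e^{3\Lambda}.$$

On the event $\|v\|_{\mathcal H}\le r$, inequality (5) gives $|\mu(\chi_s\mathbf 1_{C_\tau}e_k(\tilde X_\tau))|\le\delta$. By Lemma A.1 and Cauchy–Schwarz, the complementary event contributes at most
$$\mathbb E_{S'}\big[\mathbf 1\{\|v\|_{\mathcal H}>r\}\,\mu(e^{X_\tau})\big]\le e^{-d^2/2}e^{\Lambda/2}\le\delta e^{\Lambda/2}.$$
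Adding these three bounds proves (9).

**Step 4: a weighted hybrid argument.** For $0\le i\le n$, define
$$w_i=\mathbf 1_{\mathcal E_s}\,2^{-|H_\tau\cap\{i+1,\dots,n\}|}.$$
Let $\Psi_i$ be its expectation when $S\sim\mu^i\otimes\mathcal D_s^{n-i}$ and $Y\sim\mathbb P_S$. Then
$$\Psi_n=\bar{\mathbb P}(\mathcal E_s),\qquad\Psi_0\ge\mathbb E\big[\mathbf 1\{s\in\mathcal L\}2^{-|H|}\mid s\big].$$
The weight $w_i\in[0,1]$ depends only on the stopped path and on $Z_{i+1},\dots,Z_n$. With $S^{-i}\sim\mu^{i-1}\otimes\mathcal D_s^{n-i}$, it follows that
$$\Psi_{i-1}-\Psi_i=\mathbb E_{S^{-i}}\mathbb E_{\mathbb W}\Big[w_i\int L_\tau(S^z)\Big((1+\chi_s(z))\,2^{-\mathbf 1\{z\notin\bigcup_jC^{ij}_\tau\}}-1\Big)\mu(dz)\Big].$$
The inner parenthesis is nonpositive outside the cells and equals $\chi_s(z)$ inside them. The cells are disjoint, so (9) gives $\Psi_{i-1}-\Psi_i\le8M\delta e^{3\Lambda}$. Since $n,M\le e^\Lambda$,
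$$\Psi_0\le\bar{\mathbb P}(\mathcal E_s)+8e^{5\Lambda}2^{-10\Lambda}\le\bar{\mathbb P}(\mathcal E_s)+\tfrac12e^{-\Lambda}.$$
Averaging over $s$ and using (8) completes the proof. ∎

### A.4 Proof of Lemma 2.2

Fix $s$ and $S^{-i}$. All densities and integrals below are with respect to the law of $(Y_1,\dots,Y_T)$ under $\mathbb W$. Let $q_z=L_T(S^z)$, and let $\pi$ be the density of the absolutely continuous part of $P_i$. Let $a_z$ be the indicator that $z$ is isolated in position $i$ and $q_z\le e^{\Lambda/16}\pi$.

Put $f=\mathbb E_{z\sim\mu}[a_zq_z]$. Since $\mathcal D_s\le2\mu$, the probability we must bound is at most $2\int f$. The function $f$ vanishes where $\pi$ does, and $\int\pi\le1$. With $z,z'$ drawn independently from $\mu$, Cauchy–Schwarz gives
$$\Big(\int f\Big)^2\le\int\frac{f^2}{\pi}\le e^{\Lambda/16}\,\mathbb E_{z,z'}\int a_za_{z'}\sqrt{q_zq_{z'}} .$$

Completing the square shows that $\sqrt{q_zq_{z'}}=q_{z,z'}\,e^{-\rho^i(z,z')/8}$. Here $q_{z,z'}$ is the probability density of the process with drift $(G(S^z)+G(S^{z'}))/2$. The region $\rho^i(z,z')>\Lambda$ therefore contributes at most $e^{-\Lambda/8}$ to the last expectation.

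On the remaining region, use $\sqrt{q_zq_{z'}}\le(q_z+q_{z'})/2$ and symmetry. Its contribution is at most
$$\mathbb E_z\int a_z\,q_z\;\mu\{z':\rho^i(z,z')\le\Lambda\}\le e^{-\Lambda/2}.$$
Thus $(\int f)^2\le2e^{-\Lambda/16}$, and $2\int f\le3e^{-\Lambda/32}$. ∎

### A.5 Proof of Proposition 2.4

With independent Brownian motions $B^1,\dots,B^n$, define
$$dY^j_t=g^j_t(Z_j)\,dt+n^{-1/2}dB^j_t,\qquad Y=\sum_jY^j,$$
where the functions $g_t^j$ are computed from $Y$. Then $Y$ has law $\mathbb P_S$. The density of $\mathbf Y=(Y^1,\dots,Y^n)$ relative to its driftless version is
$$\mathbf L(S)=\prod_j\exp\Big(n\int\langle g^j(Z_j),dY^j\rangle-\frac n2\|g^j(Z_j)\|_{\mathcal H}^2\Big).$$
For a fixed target $s$, the examples are therefore independent given $\mathbf Y$.

Let $V_i=(\chi_{s'}(Z_i))_{s'\ne s}$, where $s'$ ranges over unit vectors. This vector is uniform on $\{\pm1\}^{d-1}$. Put $m_i=\mathbb E[V_i\mid\mathbf Y,s]$.

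**The prior controls the posterior means.** Fix $s$. We claim that
$$\mathbb E\|m_i\|^2\le2\,\mathbb E\min\{d,n\kappa_i\}+2. \tag{10}$$
Let $\Gamma=\langle m_i,V_i\rangle-\frac12\|m_i\|^2$. Then $\Gamma\le d$ and $\mathbb E\Gamma=\frac12\mathbb E\|m_i\|^2$. It suffices to prove, for each fixed $S^{-i}$, that
$$\mathbb E[\Gamma\mid S^{-i}]\le\mathbb E[\min\{d,n\kappa_i\}\mid S^{-i}]+1 .$$

This is immediate if $\kappa_i=\infty$ for every value of $Z_i$. Otherwise, the absolutely continuous part of $P_i$ has an almost everywhere positive density. Replacing $P_i$ by the normalization of that part only decreases $\kappa_i$.

By martingale representation, the resulting density under $\mathbb W$ is the stochastic exponential of a predictable drift $\hat G$, its Föllmer drift [25]. As a function of the path, $\hat G$ does not depend on $Z_i$. Put $v=G(S)-\hat G$. Stop when $\int_0^t\|v\|^2$ reaches a given level, apply data processing, and let the level grow. This gives $\frac12\mathbb E_S\|v\|_{\mathcal H}^2\le\kappa_i$.

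Define
$$\Theta=\exp\Big(-\sqrt n\int\langle v,dB^i\rangle-\frac n2\|v\|_{\mathcal H}^2\Big).$$
The product $\Theta\,\mathbf L(S)$ is obtained from $\mathbf L(S)$ by replacing the drift $g^i(Z_i)$ with $\hat G-\sum_{j\ne i}g^j(Z_j)$. It does not depend on $Z_i$, and as a stochastic exponential it integrates to at most one. For fixed $\mathbf Y$, the average of $e^\Gamma$ over $Z_i\sim\mathcal D_s$ is at most one, since $\cosh u\le e^{u^2/2}$. Hence $\mathbb E[\Theta e^\Gamma\mid S^{-i}]\le1$.

We also have $\Gamma\le-\log\Theta+\Theta e^\Gamma$, and $\mathbb E_S[-\log\Theta]\le n\kappa_i$ whenever $\kappa_i$ is finite. Combined with $\Gamma\le d$, this gives
$$\mathbb E_S\Gamma\le\min\{d,n\kappa_i\}+\mathbb E_S[\Theta e^\Gamma].$$
Averaging over $Z_i$ proves (10).

**Learning requires large posterior means.** For distinct unit vectors $s,s'$, let $\mathcal D_{ss'}=(1+\chi_s)(1+\chi_{s'})\mu$. By conditional independence, the law of $\mathbf Y$ under $\mathcal D_{ss'}^n$ has density $\prod_i(1+m_{i,s'})$ relative to its law under $\mathcal D_s^n$.

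For numbers $u_i\in[-1,1]$,
$$\Big(1-\prod_i(1+u_i)\Big)_+\le\Big|\sum_iu_i\Big|+4\sum_iu_i^2 .$$
This is trivial if $\sum u_i^2>1/4$. Otherwise it follows from $\log(1+u_i)\ge u_i-u_i^2$.

Under $\mathcal D_s^n$, the variables $m_{i,s'}$ are orthogonal in $i$, again by conditional independence. Put $x_{ss'}=\sum_i\mathbb E[m_{i,s'}^2\mid s]$. The total variation distance between the two laws of $\mathbf Y$ is then at most $\min\{1,\sqrt{x_{ss'}}+4x_{ss'}\}\le3\sqrt{x_{ss'}}$. Since $\mathcal D_{ss'}=\mathcal D_{s's}$, the triangle inequality gives
$$\mathbb P_{\mathcal D_s^n}(s\in\mathcal L)-\mathbb P_{\mathcal D_{s'}^n}(s\in\mathcal L)\le3\sqrt{x_{ss'}}+3\sqrt{x_{s's}} .$$
Average over ordered pairs and over $U$. By (1), (10), and Jensen's inequality,
$$\frac14\le\frac13-\frac{16}{d-1}\le6\sqrt{\frac{2n}{d-1}\big(\mathbb E\min\{d,n\kappa_I\}+1\big)} .$$
Rearranging proves the proposition. ∎

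## B A Learner That Attains the Parity Bounds

We prove Theorem 3.2. The learner records $O(d)$ examples and solves the resulting linear system. The use of a clock and registers inside a differentiable model, and the isolation of one example from a batch, follow ideas in [19, 20]. We need to keep the divergence at $O(d)$ per recorded example.

**Construction.** A maximal $1/2$-separated subset of the unit ball of $\mathbb R^{d+1}$ has at least $2^{d+1}$ points, by comparison of volumes. Assign distinct such points $\psi(z)$ to the elements of $\mathcal Z$. Put $a=\sqrt{128d}$ and $\phi(z)=a\,(1,\psi(z))$, so that $\|\phi(z)\|\le16\sqrt d$.

Let $T=10d$. Draw sets $D_1,\dots,D_T\subseteq\{0,1\}^d$ by including each point in each set independently with probability $1/b$. We fix these sets at the end of the proof. For $z=(x,y)$, let $\phi_t(z)=b\,\mathbf 1\{x\in D_t\}\phi(z)$.

The parameter consists of a clock $\theta\in\mathbb R$ and registers $w=(w^1,\dots,w^T)$, each in $\mathbb R^{d+2}$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]$, and zero outside $(-1/2,1/2)$. For a large number $\nu$, define
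$$\tilde\ell(z,(\theta,w))=-\nu\theta+\sum_{t=1}^T\omega\Big(\frac\theta\nu-t+1\Big)\Big(\frac12\|w^t\|^2-\langle w^t,\phi_t(z)\rangle-\frac12\sum_{u<t}\|w^u\|^2\Big).$$
Start at zero, and take $\eta_t=1$ and $\beta_t=2$.

**Dynamics.** Whatever the value of the clock, the registers satisfy
$$\|w_t\|\le2\|w_{t-1}\|+16b\sqrt d+\|\varepsilon_t\| .$$
Their moments are therefore bounded uniformly in $\nu$. Each clock increment is $\nu$, plus a standard Gaussian, plus a term of order $(1+\|w_{t-1}\|^2)/\nu$. As $\nu\to\infty$, with probability tending to one we thus have $|\theta_t/\nu-t|\le1/4$ for all $t$.

On this event, step $t$ overwrites register $t$ and doubles all earlier registers before adding noise. Write $Z_i=(x_i,y_i)$ and $\alpha_{ti}=\mathbf 1\{x_i\in D_t\}$. Then
$$2^{t-T}w^t_T=\sum_{i\in K_t}\alpha_{ti}\,\phi(Z_i)+\sum_{u=t}^T2^{t-u}\varepsilon_u^t .$$
The last sum is an isotropic Gaussian vector with variance at most $4/3$ per coordinate.

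**Accuracy.** The readout divides the first coordinate of this vector by $a$ and rounds it, to estimate $\sum_{i\in K_t}\alpha_{ti}$. If the result is one, it decodes the example by the nearest codeword. Gaussian tail bounds show that some rounding or decoding fails with probability at most
$$T\big(2e^{-3a^2/32}+2^{d+1}e^{-3a^2/128}\big)\le e^{-d}.$$
The readout then returns a parity consistent with the decoded examples, if there is one, and the zero parity otherwise.

Two inputs in the sample coincide with probability at most $n^22^{-d}\le2^{-d/2}$. Up to an event of that probability, the $\alpha_{ti}$ can be coupled to independent Bernoulli$(1/b)$ variables that are independent of $S$.

Under this coupling, each step selects exactly one index with probability $(1-1/b)^{b-1}\ge1/e$. That index is uniform, and it has not been recorded before with probability at least $1-T/n\ge1/2$. For a fixed nonzero $u\in\{0,1\}^d$, a new input has odd inner product with $u$ with probability $1/2$. The recorded inputs therefore fail to span $\mathbb F_2^d$ with probability at most
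$$2^d\big(1-1/(4e)\big)^{10d}\le e^{-d/5}.$$
For large $d$ and $\nu$, the total failure probability is at most $e^{-d/6}$.

**The stepwise bounds.** Terms of $\tilde\ell$ that do not depend on $z$ cancel in $\xi_{t,i}$. The remaining gradient has norm at most $16b\sqrt d\,(1+\|\omega'\|_\infty\|w\|/\nu)$. At step $t$, as $\nu\to\infty$, it converges in $L^2$ to $-\phi_t(z)$ placed in register $t$. By (2), for each of the finitely many values of $(S,U,D_1,\dots,D_T)$,
$$\kappa_i\to\frac12\sum_t\zeta_{ti}^2,\qquad\zeta_{ti}=\mathbf 1\{i\in K_t\}\Big\|\alpha_{ti}\phi(Z_i)-\frac1{n-1}\sum_{j\ne i}\alpha_{tj}\phi(Z_j)\Big\| .$$
We have $\zeta_{ti}\le32\sqrt d$ and $\mathbb E\zeta_{ti}\le(b/n)(2/b)\,16\sqrt d=32\sqrt d/n$. Using $\sqrt{\sum_t\zeta_{ti}^2}\le\sum_t\zeta_{ti}$, we obtain, for large finite $\nu$,
$$\mathbb E\sqrt{\kappa_I}\le Cd^{3/2}/n,\qquad\mathbb E\kappa_I\le Cd^2/n .$$

These two expectations and the failure probability are averages over $D_1,\dots,D_T$. By Markov's inequality, some fixed choice of the sets makes each of the three at most four times its average. That choice gives the required surrogate loss. ∎
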